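# High-Dimensional Gaussian Noise Makes Inner-Product Gromov–Wasserstein Entropic, and Structured Transforms Avoid It

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a low-rank linear transform together with a transport plan has been seen to beat Gromov–Wasserstein (GW) matching when points are few and features are many. We study this in a model where two clouds of $n$ points consist of fixed-dimensional signals plus independent Gaussian noise, with covariances $\Sigma_x,\Sigma_y$ of comparable size. If the noise has effective dimension at least $\sqrt n\log^3n$, the global solutions of *unregularized* inner-product GW converge, as couplings of the signals, to the solutions of *entropic* GW between the signal laws. The temperature is the limit of $\tau_n=\|\Sigma_x\|_F\|\Sigma_y\|_F/(2\sqrt{n\log n})$, and an explicit entropic penalty of order $\tau_n$ leaves it unchanged. A suitably tuned nuclear-norm penalty on the transform avoids this effect: it aligns isometric signals once both covariances satisfy $\|\Sigma\|\to0$ and $n\gg\|\Sigma\|_F^2$. For two cell types in isotropic noise, this sample size has the optimal order, while GW needs its square, up to a logarithm. For one Gaussian factor in isotropic noise, with dimensions proportional to and larger than $n$, the nuclear-norm solution is asymptotically Bayes optimal for squared correlation, while GW has zero limiting correlation at every fixed noise level.

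## 1 Introduction

Aligning two modalities of single-cell data requires matching point clouds that live in different spaces. The usual tool is the Gromov–Wasserstein problem (Mémoli, 2011). Its inner-product version, GW-IP, amounts to learning a cost $-\langle Mx,y\rangle$ under a Frobenius penalty on $M$. Sebbouh, Cuturi and Peyré (2024) proposed adding penalties that make $M$ sparse or low-rank. On data with thousands of features, their low-rank transforms did much better than GW when few cells were available.

**What goes wrong with GW?** The proposed reason was that structure lowers the effective dimension. No theorem quantified this gain or described the failure of GW. The known convergence rates (Zhang et al., 2024) concern the optimal value in fixed dimension, and do not identify the optimal coupling when the dimension is comparable to $n$. Recent experiments on learned representations report that GW collapses to almost random matchings (Kordes and Dorent, 2026), and that alignment has a threshold in the share of common variance (Sun et al., 2026).

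**Contributions.** We answer these questions for global optimizers, in a signal-plus-Gaussian-noise model (Model 2.2).

- We find the limit of GW-IP when the noise has effective dimension at least $\sqrt n\log^3n$. It is entropic GW-IP between the signal laws, at an explicit temperature (Theorem 3.1). The proof determines the restricted maxima of a random quadratic assignment problem to relative precision $o(1/\log n)$.
- We show that nuclear-norm cost regularization comes within a factor 2 of the best noiseless GW distortion. The additive error involves $\|\Sigma\|_F/\sqrt n$ and $\|\Sigma\|$ (Theorem 4.1), and can vanish while the temperature of GW diverges. For signals on boundedly many features in isotropic noise, the $\ell_1$ penalty depends on the dimension only through its logarithm (Proposition 4.3).
- For one Gaussian factor in isotropic noise and proportional dimensions, we show that the nuclear-norm solution attains the Bayes-optimal squared correlation, and hence the exact information-theoretic threshold (Theorem 4.2).
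- For two cell types in isotropic noise, we compute the limiting label accuracy of GW-IP and its sharp threshold (Corollary 5.1).

The closest work for the main estimate is Du, Gong and Huang (2025). They found the leading term of the centered optimal overlap between two independent dense random graphs. The temperature here is a smaller term, and we need it uniformly over classes of permutations. We combine the random energy model picture of Derrida (1981), the counting behind large deviations of random permutations (Trashorras, 2008), and the second-moment-plus-concentration method of Frieze (1990).

Two other effects are analogous to ours. Random taste shocks produce entropic transport in *linear* matching markets (Choo and Siow, 2006; Galichon and Salanié, 2022), and noise features produce a ridge penalty in regression (Kobak et al., 2020). Work on planted geometric matching (Wang et al., 2022; Wee et al., 2026) asks when individual pairs can be recovered. To our knowledge, the limiting GW coupling in high dimension had not been identified.

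**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $s_1\ge s_2\ge\cdots$ for singular values. The $n\times n$ doubly stochastic matrices form the set $\mathcal B_n$; they satisfy $\|P\|\le1$. A permutation $\pi$ is identified with its matrix $\Pi$, and $W^\pi=\Pi W\Pi^\top$. The couplings of $\alpha$ and $\beta$ form the set $\Gamma(\alpha,\beta)$. The letters $c,K$ denote positive constants independent of $n$. "With high probability" means with probability tending to one.

## 2 Cost-Regularized OT on Noisy Point Clouds

Let $X\in\mathbb R^{n\times d_x}$ and $Y\in\mathbb R^{n\times d_y}$ have rows $x_i$ and $y_j$. For $P\in\mathcal B_n$, put
$$C(P)=\frac1n\sum_{i,j}P_{ij}\,y_jx_i^\top,\qquad \mathrm{KL}(P)=\frac1n\sum_{i,j}P_{ij}\log(nP_{ij})\in[0,\log n].$$

**Problem 2.1** (Sebbouh et al., 2024). Given a regularizer $\mathcal R$ and $\varepsilon\ge0$, solve
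$$\min_{P\in\mathcal B_n,\;M}\ -\langle M,C(P)\rangle+\mathcal R(M)+\varepsilon\,\mathrm{KL}(P).$$

Eliminating $M$ shows that the optimal plans maximize $\mathcal R^*(C(P))-\varepsilon\,\mathrm{KL}(P)$. A *solution* always means a global maximizer.

### 2.1 Examples

| Problem | $\mathcal R(M)$ | $\mathcal R^*(C)$ |
|---|---|---|
| GW-IP | $\frac12\Vert M\Vert_F^2$ | $\frac12\Vert C\Vert_F^2$ |
| Nuclear norm | $\frac12\Vert M\Vert_F^2+\lambda\Vert M\Vert_*$ | $\frac12\sum_i(s_i(C)-\lambda)_+^2$ |
| $\ell_1$ | $\frac12\Vert M\Vert_F^2+\lambda\Vert M\Vert_1$ | $\frac12\sum_{a,b}(\lvert C_{ab}\rvert-\lambda)_+^2$ |

### 2.2 Signal and noise

**Model 2.2.** Fix $r\ge1$ and two laws $\alpha,\beta$ on $\mathbb R^r$ with finite second moments. Everything else may depend on $n$. We observe
$$x_i=Au_i+\xi_i,\qquad y_j=Bv_j+\zeta_j,\qquad 1\le i,j\le n,$$
under the following assumptions.

1. The matrices $A$ and $B$ each have $r$ orthonormal columns. The empirical laws of $(u_i)$ and $(v_j)$ converge to $\alpha$ and $\beta$ in the Wasserstein distance $\mathcal W_2$.
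2. The vectors $\xi_i\sim N(0,\Sigma_x)$ and $\zeta_j\sim N(0,\Sigma_y)$ are all independent. Moreover, $\|\Sigma_x\|_F\asymp\|\Sigma_y\|_F$ and $\operatorname{tr}\Sigma_x\asymp\operatorname{tr}\Sigma_y$.

Random signals independent of the noise are covered by conditioning. In particular, $(v_j)$ can be a shuffled copy of $(u_i)$ or an independent sample. Loadings with $A^\top A\to I$ are covered by replacing $u_i$ with $(A^\top A)^{1/2}u_i$, and likewise for $B$.

We judge a plan by the coupling that it induces between the signals,
$$\gamma_P=\frac1n\sum_{i,j}P_{ij}\,\delta_{(u_i,v_j)}.$$

**Problem 2.3** (entropic GW-IP between the signal laws). For $0\le\tau<\infty$, let $\mathcal O_\tau$ be the set of maximizers over $\Gamma(\alpha,\beta)$ of
$$\Phi(\gamma)-\tau\,\mathrm{KL}(\gamma\,\|\,\alpha\otimes\beta),\qquad \Phi(\gamma)=\frac12\Big\|\int vu^\top d\gamma\Big\|_F^2,$$
with the convention $0\cdot\infty=0$. Set $\mathcal O_\infty=\{\alpha\otimes\beta\}$.

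## 3 GW in High Dimension

### 3.1 The limiting coupling

In this section the noise has large effective dimension:
$$\frac{\|\Sigma_z\|_F^2}{\|\Sigma_z\|^2}\ge\sqrt n\,\log^3n\qquad\text{for }z\in\{x,y\}.\tag{H}$$
For isotropic noise the left side is $d_z$. There is no upper bound on the dimension. Define
$$\tau_n=\frac{\|\Sigma_x\|_F\,\|\Sigma_y\|_F}{2\sqrt{n\log n}}.$$

**Theorem 3.1.** *In Model 2.2, assume (H) and $\tau_n\to\tau\in[0,\infty]$. Let $0\le\varepsilon_n=O(\tau_n)$; the choice $\varepsilon_n=0$ is allowed. Then*
$$\sup_{\hat P}\ \inf_{\gamma\in\mathcal O_\tau}\mathcal W_2(\gamma_{\hat P},\gamma)\longrightarrow0\quad\text{in probability},$$
*where $\hat P$ ranges over the solutions of GW-IP with entropic parameter $\varepsilon_n$.*

For example, if $\alpha=\beta=N(0,1)$, the squared correlation between matched signals tends to $(1-\tau)_+$. This follows because the least mutual information at correlation $m$ is $-\frac12\log(1-m^2)$. Le et al. (2022) treat entropic GW-IP between Gaussians in general dimension.

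The parameter $\varepsilon_n$ does not appear in the limit. When $\tau>0$, no bounded choice of it changes the temperature, because the optimal plan stays close to a permutation (Lemma A.2).

### 3.2 Where the entropy comes from

Let $U$ and $\Xi_x$ have rows $u_i$ and $\xi_i$. Write
$$G_x:=\tfrac1nXX^\top=\kappa_xI+S_x+E_x+W_x,\tag{1}$$
where
$$\kappa_x=\tfrac1n\operatorname{tr}\Sigma_x,\quad S_x=\tfrac1nUU^\top,\quad E_x=\tfrac1n(UA^\top\Xi_x^\top+\Xi_xAU^\top),\quad W_x=\tfrac1n\Xi_x\Xi_x^\top-\kappa_xI.$$
Define the same objects for $y$. The GW-IP objective is
$$F(P)=\tfrac12\|C(P)\|_F^2=\tfrac12\langle G_x,PG_yP^\top\rangle.$$
On permutations, up to a constant and a negligible error, it is $\Phi(\gamma_\pi)+N(\pi)$, where
$$N(\pi)=\tfrac12\langle W_x,W_y^\pi\rangle.$$

Partition the source indices and the target indices into blocks. The *table* $T$ of a permutation counts the indices sent from each source block to each target block. Let $\mathcal C_T$ be the set of permutations with table $T$. Let $I(T)$ be the mutual information of the joint law $T/n$.

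**Proposition 3.2.** *Assume (H), and put $a_n=\|\Sigma_x\|_F\|W_y\|_F\sqrt{\log n!}/n$. For deterministic partitions whose blocks all have size at least $cn$,*
$$\max_T\Big|\max_{\pi\in\mathcal C_T}N(\pi)-a_n+\tau_nI(T)\Big|=o_{\mathbb P}(\tau_n).$$

A table of information $I$ is realized by about $n!\,e^{-nI}$ permutations. An informative table therefore offers fewer opportunities to fit the noise, and Proposition 3.2 says that the resulting loss is $\tau_nI$. The leading term $a_n\sim2\tau_n\log n$ is much larger, but it is the same for every table.

## 4 Structured Transforms in High Dimension

Define the GW distortion on the noiseless signals, and its minimum, by
$$\mathcal L(P)=\iint\big(\langle u,u'\rangle-\langle v,v'\rangle\big)^2\,d\gamma_P\,d\gamma_P,\qquad \mathcal L^*=\min_{P\in\mathcal B_n}\mathcal L(P).$$

### 4.1 Low-rank transforms

**Theorem 4.1.** *In Model 2.2 there is a constant $K$ with the following property. Take*
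$$\eta\ge K\max_{z\in\{x,y\}}\Big(\|\Sigma_z\|^{1/2}+\|\Sigma_z\|+\frac{\|\Sigma_z\|_F}{\sqrt n}\Big),\qquad\lambda=\sqrt{(\kappa_x+\eta)(\kappa_y+\eta)},$$
*with $\eta>0$. With high probability, every solution $\hat P$ of the nuclear-norm problem satisfies*
$$\mathcal L(\hat P)\le\mathcal L^*+\min\{\mathcal L^*,K\lambda\}+K\eta+8\varepsilon\log n.$$

Suppose that $\beta$ is an orthogonal image of $\alpha$, so that $\mathcal L^*\to0$. If $\|\Sigma_z\|\to0$ and $\|\Sigma_z\|_F^2=o(n)$, we can take $\eta\to0$ and $\varepsilon=o(1/\log n)$, and then $\mathcal L(\hat P)\to0$. This allows any $\tau_n=o(\sqrt{n/\log n})$. By contrast, under (H), GW-IP returns the independent coupling as soon as $\tau_n\to\infty$.

In the classical spiked model we also obtain the exact constant. When $r=1$, write $m(P)=\frac1nu^\top Pv$ for the correlation between matched signals.

**Theorem 4.2.** *Let $r=1$. Let $u,v\sim N(0,I_n)$, $A\sim N(0,I/d_x)$ and $B\sim N(0,I/d_y)$ be independent. Let $\Sigma_z=\sigma^2I$ with $\sigma>0$ fixed, and suppose $d_z/n\to\phi_z\in(1,\infty)$. Put*
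$$\rho_z^2=\frac{(1-\sigma^4\phi_z)_+}{1+\sigma^2}.$$

1. *Every estimator $P=P(X,Y)\in\mathcal B_n$ satisfies $\limsup\mathbb E\,m(P)^2\le\rho_x^2\rho_y^2$.*
2. *Nuclear-norm solutions with $\varepsilon=0$ and $\lambda=s_2(X)s_2(Y)/n$ satisfy $\mathbb E\,m(\hat P)^2\to\rho_x^2\rho_y^2$.*
3. *GW-IP solutions with bounded $\varepsilon$ satisfy $\mathbb E\,m(\hat P)^2\to0$.*

Solutions here are chosen as measurable functions of $(X,Y)$. A nonzero limit is thus possible exactly when $\sigma^4\max(\phi_x,\phi_y)<1$, and cost regularization achieves the best one throughout that range.

### 4.2 Sparse transforms

**Proposition 4.3.** *In Model 2.2, let $\Sigma_z=\sigma^2I$, and let $A$ and $B$ have boundedly many nonzero rows. Put $\delta_n=\sigma\sqrt{1+\log(d_x+d_y)/n}$. Suppose $\lambda\to0$, $\lambda/\delta_n\to\infty$ and $\varepsilon\log n\to0$. With high probability, every solution of the $\ell_1$ problem has a transform supported on the features indexed by those rows, and satisfies $\mathcal L(\hat P)\le\mathcal L^*+o(1)$.*

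*Proof.* By a chi-squared union bound, with high probability every noise column has norm at most $K\sqrt n\,\delta_n$. Every data column then has norm $O(\sqrt n)$. Since $\|P\|\le1$, each entry of $C(P)$ that involves a pure-noise feature is $O(\delta_n)$, and is thresholded to zero.

The remaining block has bounded size. It differs by $O(\delta_n)$ from the corresponding block of $B(\int vu^\top d\gamma_P)A^\top$. Hence $\mathcal R^*(C(P))=\Phi(\gamma_P)+O(\lambda)$ uniformly in $P$. Finally, $\mathcal L(P)+4\Phi(\gamma_P)$ does not depend on $P$. ∎

## 5 Application: Label Transfer Between Two Cell Types

Let the $u_i$ and $v_j$ be independent uniform signs, representing cell types. Take $d_x=d_y=d\ge\sqrt n\log^3n$, independent loadings $A,B\sim N(0,I/d)$, and noise covariance $\sigma^2I$. After the better of the two ways of naming the types, a plan transfers labels with accuracy $(1+|m(P)|)/2$. Put $n_0=\sigma^4d$.

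**Corollary 5.1.** *In this model the following hold.*

1. *Every estimator satisfies $\mathbb E\,m(P)^2\le2n/n_0+2/n$.*
2. *If $\sigma\to0$ and $n/n_0\to\infty$, the nuclear-norm solutions of Theorem 4.1, with $\eta\to0$ and $\varepsilon=0$, have accuracy tending to $1$ in probability.*
3. *If $n_0/(2\sqrt{n\log n})\to\tau\in(0,\infty]$, GW-IP solutions with bounded $\varepsilon$ have accuracy tending in probability to $(1+m_\tau)/2$. Here $m_\tau$ is the largest solution of*
$$m=\tanh(m/\tau).$$
*This limit is always below $1$, and it equals $1/2$ exactly when $\tau\ge1$.*

For $\sigma\to0$, a low-rank transform therefore needs $n\gg n_0$ cells, and no method works with $n\ll n_0$. GW-IP stays at chance until $n\log n$ reaches $n_0^2/4$.

**Conclusion.** In this model the curse of dimensionality for GW-IP is an entropic penalty of known strength, and a structured transform avoids it. The results concern global solutions and do not describe the iterates of a local solver. We analyzed the nuclear-norm penalty of Sebbouh et al. (2024), while their low-rank experiment uses a rank constraint. Non-Gaussian noise, squared-distance GW and dimensions below (H) are not covered by Theorem 3.1.

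---

# Supplementary Material

## A Appendix for Section 3

Write $f_z=\|\Sigma_z\|_F$. After diagonalizing the covariance, each $W_z$ has the form
$$W=\tfrac1n\big(g\Lambda g^\top-(\operatorname{tr}\Lambda)I\big),$$
where $g$ is a standard Gaussian matrix with $n$ rows and $\Lambda$ is the diagonal matrix of eigenvalues of $\Sigma_z$.

### A.1 Gaussian estimates

We use the following standard facts (Vershynin, 2018; Laurent and Massart, 2000).

**(G1)** An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its median by $t$ with probability at most $e^{-t^2/(2\ell^2)}$, and likewise for the lower tail. A real function that is $\ell$-Lipschitz on a subset has an $\ell$-Lipschitz extension to the whole space.

**(G2)** Let $Z=\sum_iw_i(g_i^2-1)$ with $|w_i|\le b$, and let $\psi(t)=\log\mathbb Ee^{tZ}$. Then $\psi(0)=\psi'(0)=0$, and for $0\le bt\le1/8$,
$$\psi''(t)=\sum_i\frac{2w_i^2}{(1-2tw_i)^2}=(1+O(bt))\operatorname{Var}Z.$$

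**(G3)** For nonnegative weights,
$$\mathbb P\Big(\sum_iw_ig_i^2\le\tfrac12\sum_iw_i\Big)\le\exp\Big(-\frac{\sum_iw_i}{16\max_iw_i}\Big).$$

**(G4)** For a fixed matrix $H$, we have $\|gH\|\le\|H\|_F+(\sqrt n+t)\|H\|$ with probability at least $1-e^{-t^2/2}$.

We also have, with high probability,
$$\|W_z\|\le K\big(f_z/\sqrt n+\|\Sigma_z\|\big),\qquad\|E_z\|_*\le K\|\Sigma_z\|^{1/2},\qquad\|S_z\|_*\le K.\tag{2}$$
For the first bound, fix a unit vector $w$. Then $w^\top Ww$ is distributed as $\frac1n\sum_a\Lambda_{aa}(g_a^2-1)$, and Bernstein's inequality on a $1/4$-net of size $9^n$ gives the claim. For the second, use $\|E_x\|_*\le\frac2n\|U\|_F\|\Xi_xA\|_F$ and the stochastic domination of $\|\Xi_xA\|_F^2$ by $\|\Sigma_x\|\chi^2_{nr}$. The third follows from convergence of second moments.

### A.2 Correlations between permutations

**Lemma A.1.** *Under (H), with high probability and uniformly over permutations $\pi$,*
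$$\langle W_y,W_y^\pi\rangle=f_y^2\Big(\big(\operatorname{fix}(\pi)/n\big)^2+O(n^{-1/4})\Big),$$
*where $\operatorname{fix}(\pi)$ is the number of fixed points.*

*Proof.* Drop the index $y$ and put $\varphi_\pi(g)=\langle W,W^\pi\rangle$. Since
$$\mathbb E\,W_{ij}W_{kl}=f^2n^{-2}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),$$
we have $\mathbb E\varphi_\pi=f^2n^{-2}\big(\operatorname{fix}(\pi)^2+\operatorname{fix}(\pi^2)\big)$.

For two matrices $g$ and $\tilde g$,
$$n(W-\tilde W)=(g-\tilde g)\Lambda g^\top+\tilde g\Lambda(g-\tilde g)^\top.$$
Consequently,
$$|\varphi_\pi(g)-\varphi_\pi(\tilde g)|\le\tfrac1n\big(\|W\|_F+\|\tilde W\|_F\big)\big(\|g\Lambda\|+\|\tilde g\Lambda\|\big)\|g-\tilde g\|_F.\tag{3}$$

Put $\ell=f(f+\sqrt n\|\Lambda\|)/n$. Moment equivalence for Gaussian polynomials of bounded degree gives $\mathbb E\|W\|_F^4=O(f^4)$. The Gaussian Poincaré inequality, (3), (G4) and Cauchy–Schwarz then give $\operatorname{Var}\varphi_\pi=O(\ell^2)$.

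Taking $\pi=\mathrm{id}$ and using (G4), the event
$$\Omega=\{\|W\|_F\le2f,\ \|g\Lambda\|\le f+2\sqrt n\|\Lambda\|\}$$
has high probability. By (3), every $\varphi_\pi$ is $O(\ell)$-Lipschitz on $\Omega$. By Chebyshev's inequality, its Lipschitz extension has median $\mathbb E\varphi_\pi+O(\ell)$.

Apply (G1) to the $n!$ extensions. With high probability,
$$\max_\pi|\varphi_\pi-\mathbb E\varphi_\pi|=O(\ell\sqrt{n\log n})=O(f^2n^{-1/4}),$$
where the last step uses (H). ∎

### A.3 Proof of Proposition 3.2

Condition on a matrix $W_y$ that satisfies (2) and Lemma A.1. In particular, $\|W_y\|_F\sim f_y$. Put
$$Z_\pi=\frac{n\langle W_x,W_y^\pi\rangle}{\sqrt2\,f_x\|W_y\|_F}.$$
Each $Z_\pi$ is a centered Gaussian quadratic form of variance one. By (H) and (2), its weights are bounded in absolute value by
$$b=\frac{\|\Sigma_x\|\,\|W_y\|}{f_x\|W_y\|_F}=O\big(n^{-1/2}\log^{-3}n\big).$$
If $\pi$ and $\pi'$ agree at $qn$ indices, Lemma A.1 gives
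$$\operatorname{Cov}(Z_\pi,Z_{\pi'})=\frac{\langle W_y^\pi,W_y^{\pi'}\rangle}{\|W_y\|_F^2}=q^2+O(n^{-1/4}).$$
The weights of $Z_\pi+Z_{\pi'}$ are bounded by $2b$.

**Step 1: tails.** Set $e_n=n\log^{-3/2}n$. We claim that, uniformly for $1\le z\le2\sqrt{n\log n}$,
$$\mathbb P(Z_\pi\ge z)=e^{-z^2/2+O(e_n)},\qquad\mathbb P(Z_\pi\ge z,\ Z_{\pi'}\ge z)\le e^{-z^2/(1+q^2)+O(e_n)}.\tag{4}$$
Both $bz^3$ and $z^2n^{-1/4}$ are $O(e_n)$. The upper bounds therefore follow from (G2) and Chernoff's inequality, with $t=z$ for $Z_\pi$ and $t=z/(1+q^2)$ for the sum.

For the lower bound, (G2) provides $t=O(z)$ with $\psi'(t)=z+2$. Under the law tilted by $e^{tZ_\pi}$, the variable $Z_\pi$ has mean $z+2$ and variance at most $2$. It thus lies in $[z,z+4]$ with tilted probability at least $1/2$. Hence
$$\mathbb P(Z_\pi\ge z)\ge\tfrac12e^{\psi(t)-t(z+4)}\ge e^{t^2/2-tz-O(e_n)}\ge e^{-z^2/2-O(e_n)}.$$

**Step 2: counting.** Let $n_a$ and $n'_h$ be the source and target block sizes. Then
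$$|\mathcal C_T|=\frac{\prod_an_a!\,\prod_hn'_h!}{\prod_{a,h}T_{ah}!}.$$
Stirling's formula gives
$$L:=\log|\mathcal C_T|=\log n!-nI(T)+O(\log n).\tag{5}$$
There are boundedly many blocks, so $I(T)=O(1)$ and $0\le n\log n-L\le Kn$.

Let $p_k$ be the probability that two independent uniform elements of $\mathcal C_T$ agree at exactly $k$ indices. For $k\ge1$,
$$p_k\le\Big(\frac{e^2}{ck}\Big)^k,\qquad p_k\le n^{n-k}e^{-L}.\tag{6}$$
To prove the first bound, note that $\mathcal C_T$ is invariant under permutations within target blocks. Prescribing the images of $k$ indices, with $k_h$ of these images in block $h$, therefore has probability at most
$$\prod_h\frac{(n'_h-k_h)!}{n'_h!}\le\Big(\frac e{cn}\Big)^k.$$
Multiplying by $\binom nk\le(en/k)^k$ gives the bound. The second bound holds because at most $n!/k!\le n^{n-k}$ permutations agree with a given one at $k$ indices.

**Step 3: the first two moments.** Fix $\delta\in(0,1)$. By (4) and a union bound,
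$$\mathbb P\Big(\max_{\mathcal C_T}Z_\pi\ge\sqrt{2(L+\delta n)}\Big)\le e^{-\delta n+O(e_n)}.\tag{7}$$

Now put $z=\sqrt{2(L-\delta n)}$, and let $\mathcal N$ count the $\pi\in\mathcal C_T$ with $Z_\pi\ge z$. Writing $q=k/n$, (4) gives
$$\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le e^{O(e_n)}\sum_{k=0}^np_k\exp\Big(\frac{2q^2}{1+q^2}(L-\delta n)\Big).$$
We bound the summands for large $n$ in three ranges.

- If $k\le n^{2/3}$, the summand is at most $\exp(2n^{1/3}\log n)$.
- If $n^{2/3}<k\le n/4$, the exponential is at most $\exp(\frac12k\log n)$. By (6), $p_k\le\exp(-\frac23k\log n+O(k))$. The summand is at most one.
- If $k>n/4$, use the second bound in (6) and the identity $\frac{2q^2}{1+q^2}=q-\frac{q(1-q)^2}{1+q^2}$. The logarithm of the summand is at most
$$\begin{aligned}&(1-q)(n\log n-L)-\frac{q(1-q)^2}{1+q^2}L-\frac{2q^2}{1+q^2}\delta n\\&\qquad\le Kn(1-q)-\frac L5(1-q)^2-\frac{\delta n}9\ \le\ \frac{5K^2n^2}{4L}-\frac{\delta n}9.\end{aligned}$$
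This is negative because $L\sim n\log n$.

By Cauchy–Schwarz,
$$\mathbb P\Big(\max_{\mathcal C_T}Z_\pi\ge z\Big)\ge e^{-O(e_n)}.\tag{8}$$

**Step 4: concentration.** Represent $W_x$ by $(g,\Lambda)$ and consider the convex set
$$\Omega'=\{g:\ \|W_y^\pi g\Lambda\|_F\le2f_x\|W_y\|_F\text{ for all }\pi\}.$$
Each norm in this definition has second moment $f_x^2\|W_y\|_F^2$ and Lipschitz constant $bf_x\|W_y\|_F$. By (G1), the complement of $\Omega'$ has probability at most $n!\,e^{-c/b^2}\le e^{-n}$.

The gradient of $Z_\pi$ is $\sqrt2\,W_y^\pi g\Lambda/(f_x\|W_y\|_F)$. Thus $\max_{\mathcal C_T}Z_\pi$ is $2\sqrt2$-Lipschitz on $\Omega'$. Its Lipschitz extension still satisfies (8), since $e_n=o(n)$. By (G1), the median of that extension is at least
$$z-O(\sqrt{e_n})=z-o\big(\sqrt{n/\log n}\big).$$
A second application of (G1) gives
$$\mathbb P\Big(\max_{\mathcal C_T}Z_\pi<z-\delta\sqrt{n/\log n}\Big)\le e^{-c\delta^2n/\log n}+e^{-n}.\tag{9}$$

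**Step 5: conclusion.** There are only polynomially many tables, and $\delta$ is arbitrary. By (5), (7) and (9), uniformly in $T$,
$$\max_{\mathcal C_T}Z_\pi=\sqrt{2\log n!}-\big(I(T)+o_{\mathbb P}(1)\big)\sqrt{\frac n{2\log n}}.$$
Multiply by $f_x\|W_y\|_F/(\sqrt2\,n)$, which converts $Z_\pi$ into $N(\pi)$, and use $\|W_y\|_F\sim f_y$. ∎

### A.4 Entropic solutions are close to permutations

Let $F^*=\max_\pi F(\pi)$.

**Lemma A.2.** *Assume (H) and $\varepsilon_n=O(\tau_n)$. With high probability, for every GW-IP solution $\hat P$ there is a permutation $\Pi$ such that*
$$F^*-F(\Pi)=O(\tau_n/\log n),\qquad1-\tfrac1n\langle\Pi,\hat P\rangle=O(\log^{-2}n).$$

*Proof.* Let $\Delta(\Pi,\Pi')$ be the fraction of rows on which two permutations differ. We first show that, with high probability,
$$\|C(\Pi)-C(\Pi')\|_F^2\ge c\,\tau_n\Delta\log^3n\qquad\text{whenever }\Delta\ge\log^{-2}n.\tag{10}$$

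Put $R_z=\operatorname{tr}\Sigma_z/\|\Sigma_z\|$. Since $f_z^2\le\|\Sigma_z\|\operatorname{tr}\Sigma_z$, condition (H) gives
$$R_z\ge\sqrt n\log^3n,\qquad\operatorname{tr}\Sigma_x\operatorname{tr}\Sigma_y\ge f_xf_y\sqrt n\log^3n.$$
Project the rows of $X$ and $Y$ onto the orthogonal complements of the ranges of $A$ and $B$. The resulting matrices $\tilde X,\tilde Y$ are pure noise. Their row covariances have norm at most $\|\Sigma_z\|$ and, for large $n$, trace at least $\frac12\operatorname{tr}\Sigma_z$.

With $D=\Pi-\Pi'$, the left side of (10) is at least $n^{-2}\|\tilde X^\top D\tilde Y\|_F^2$. Also $\|D\|\le2$ and $\|D\|_F^2=2n\Delta$. By (G3),
$$\|D\tilde Y\|_F^2\ge\tfrac12n\Delta\operatorname{tr}\Sigma_y$$
except with probability $e^{-cn\Delta R_y}$. By (G4), the single event $\|\tilde Y\|^2\le K\|\Sigma_y\|(n+R_y)$ has high probability. Given $\tilde Y$ with both properties, (G3) yields
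$$\|\tilde X^\top D\tilde Y\|_F^2\ge\tfrac18n\Delta\operatorname{tr}\Sigma_x\operatorname{tr}\Sigma_y$$
except with probability $e^{-c\Delta R_x\min(n,R_y)}$. The two exponential bounds are at most $e^{-cn\log^4n}$. A union bound over the $(n!)^2$ pairs proves (10).

By Birkhoff's theorem, write $\hat P=\mathsf E\Pi$ as an average of permutations, and let $\Pi'$ be an independent copy of $\Pi$. Then
$$F(\hat P)=\mathsf EF(\Pi)-\tfrac14\mathsf E\|C(\Pi)-C(\Pi')\|_F^2,\qquad\bar\Delta:=\mathsf E\Delta=1-\tfrac1n\|\hat P\|_F^2.$$

A probability vector $p$ of length $n$ has entropy at most $t\log(en/t)$, where $t=1-\max_jp_j\le1-|p|^2$. This function of $t$ is increasing and concave on $[0,1]$. Averaging over rows gives
$$\log n-\mathrm{KL}(\hat P)\le\bar\Delta\log(en/\bar\Delta).$$
Comparing $\hat P$ with the best permutation now gives
$$\mathsf E[F^*-F(\Pi)]+\tfrac14\mathsf E\|C(\Pi)-C(\Pi')\|_F^2\le\varepsilon_n\bar\Delta\log(en/\bar\Delta).\tag{11}$$

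Suppose $\bar\Delta\ge2\log^{-2}n$. By (10), the left side of (11) is at least $c\tau_n\bar\Delta\log^3n$, while the right side is $O(\tau_n\bar\Delta\log n)$. This is impossible for large $n$.

Hence $\bar\Delta<2\log^{-2}n$, and (11) gives $\mathsf E[F^*-F(\Pi)]=O(\tau_n/\log n)$. Also $\mathsf E[1-\frac1n\langle\Pi,\hat P\rangle]=\bar\Delta$. By Markov's inequality, some $\Pi$ makes both nonnegative quantities at most three times their means. ∎

### A.5 Proof of Theorem 3.1

**Removing the cross terms.** Let $\omega=\max_z(f_z/\sqrt n+\|\Sigma_z\|)$. Condition (H) and $f_x\asymp f_y$ give $\omega^2=o(\tau_n)$.

Expand $F(\pi)$ using (1). Terms containing $\kappa_xI$ or $\kappa_yI$ do not depend on $\pi$. Bound the cross terms using (2) and $|\langle H,H'\rangle|\le\|H\|_*\|H'\|$. With high probability their total is $O(\omega^{1/2}+\omega^{3/2})=o(1+\tau_n)$. Thus, uniformly in $\pi$,
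$$F(\pi)=a'_n+\Phi(\gamma_\pi)+N(\pi)+o_{\mathbb P}(1+\tau_n),\tag{12}$$
where $a'_n$ does not depend on $\pi$.

Put $w=\lim\tau_n/(1+\tau_n)$ and
$$J_n(\pi)=\frac{F(\pi)-a'_n-a_n}{1+\tau_n},\qquad J(\gamma)=(1-w)\Phi(\gamma)-w\,\mathrm{KL}(\gamma\,\|\,\alpha\otimes\beta).$$
For every $\tau\in[0,\infty]$, the maximizers of $J$ form $\mathcal O_\tau$.

**Discretizing the signals.** Choose finite-valued maps $Q_k$ converging to the identity in $L^2(\alpha)$, whose level sets have positive mass and null boundary for $\alpha$. To construct them, round to a generically shifted fine grid inside a large cube, send the exterior to zero, and merge the null cells into a cell of positive mass. Choose $Q'_k$ likewise for $\beta$.

For each fixed $k$, the values $Q_k(u_i)$ and $Q'_k(v_j)$ define partitions to which Proposition 3.2 applies. For $\gamma\in\Gamma(\alpha,\beta)$, let $I_k(\gamma)$ be the mutual information of $(Q_k(u),Q'_k(v))$ under $\gamma$. Data processing and joint lower semicontinuity of relative entropy give
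$$I_k(\gamma)\longrightarrow\mathrm{KL}(\gamma\,\|\,\alpha\otimes\beta).$$

Place all the models on one probability space. It suffices to show that every subsequence has a further subsequence on which the theorem holds almost surely. By a diagonal argument, we may assume that (12), Lemma A.2 and Proposition 3.2 for every $k$ all hold almost surely along that subsequence. Fix such an outcome.

Take any solutions $\hat P_n$, and let $\pi_n$ be the permutations from Lemma A.2. Then $J_n(\pi_n)\ge\max J_n-o(1)$. The total variation distance between $\gamma_{\hat P_n}$ and $\gamma_{\pi_n}$ tends to zero. Their marginals converge in $\mathcal W_2$, so both sequences are relatively compact in $\mathcal W_2$ and have the same limit points. Pass to a subsequence on which they converge to some $\gamma\in\Gamma(\alpha,\beta)$. We must show that $\gamma$ maximizes $J$.

**Upper bound.** For fixed $k$, the normalized table of $\pi_n$ converges to that of $\gamma$. Proposition 3.2 and (12) give
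$$\limsup_nJ_n(\pi_n)\le(1-w)\Phi(\gamma)-wI_k(\gamma).$$
Letting $k\to\infty$ yields $\limsup_nJ_n(\pi_n)\le J(\gamma)$.

**Lower bound.** Fix $\gamma'\in\Gamma(\alpha,\beta)$ and $k$. There are feasible tables $T_n$ with $T_n/n$ converging to the table of $\gamma'$. Indeed, multiply that table by a suitable $(1-o(1))n$, round down, and match the remaining $o(n)$ indices arbitrarily.

Let $\pi'_n$ maximize $N$ over $\mathcal C_{T_n}$. The quantized cross moment of $\pi'_n$ depends only on $T_n$. The empirical mean squared quantization errors converge to their population values. By Cauchy–Schwarz,
$$\limsup_n|\Phi(\gamma_{\pi'_n})-\Phi(\gamma')|\le\theta_k,\qquad\text{where }\theta_k\to0.$$
Proposition 3.2 and (12) now give
$$\liminf_nJ_n(\pi'_n)\ge(1-w)\Phi(\gamma')-wI_k(\gamma')-\theta_k.$$
Letting $k\to\infty$ yields $\liminf_n\max J_n\ge J(\gamma')$.

The two bounds show that $J(\gamma)\ge J(\gamma')$ for every $\gamma'$. Hence $\gamma\in\mathcal O_\tau$. ∎

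## B Appendix for Section 4

For positive semidefinite $n\times n$ matrices $G$ and $H$, put
$$\Psi_{G,H}(P)=\sum_i\big(s_i(G^{1/2}PH^{1/2})-\lambda\big)_+^2.$$
The nuclear-norm problem maximizes $\frac12\Psi_{G_x,G_y}(P)-\varepsilon\,\mathrm{KL}(P)$. Each singular value above is nondecreasing in $G$ and in $H$ for the semidefinite order.

### B.1 A comparison with GW

**Lemma B.1.** *Let $a,b>0$ and $\lambda=\sqrt{ab}$. Let $S,S'\succeq0$ have decreasing eigenvalues $(\mu_i)$ and $(\nu_i)$. Put*
$$\Psi^+=\Psi_{aI+S,\,bI+S'},\qquad\bar\Psi=\sum_i\Big(\sqrt{(a+\mu_i)(b+\nu_i)}-\lambda\Big)^2,$$
*and $\mathcal D(P)=\sum_i\mu_i\nu_i-\langle S,PS'P^\top\rangle$. Then, for all $P\in\mathcal B_n$ and all permutations $\Pi$,*
$$\Psi^+(P)\le\bar\Psi-\tfrac12\mathcal D(P),\qquad\Psi^+(\Pi)\ge\bar\Psi-\mathcal D(\Pi).$$

*Proof.* Let $V=PS'P^\top$, with decreasing eigenvalues $t_i\le\nu_i$. Let $s_i$ be the singular values of $(aI+S)^{1/2}(bI+V)^{1/2}$, and put $\bar s_i=\sqrt{(a+\mu_i)(b+t_i)}$. All these numbers are at least $\lambda$. Since $PP^\top\preceq I$,
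$$\Psi^+(P)\le\sum_i(s_i-\lambda)^2,\quad\text{with equality for permutations.}\tag{13}$$

Horn's inequality (Bhatia, 1997) states that $(\log s_i)$ is majorized by $(\log\bar s_i)$. A trace computation gives
$$\sum_i\bar s_i^2-\sum_is_i^2=\sum_i\mu_it_i-\langle S,V\rangle.\tag{14}$$
The function $x\mapsto(e^x-\lambda)^2-\frac12e^{2x}$ has second derivative $2e^x(e^x-\lambda)$, so it is convex for $x\ge\log\lambda$. Therefore
$$\sum_i(s_i-\lambda)^2\le\sum_i\Big[(\bar s_i-\lambda)^2-\tfrac12\mu_it_i\Big]+\tfrac12\langle S,V\rangle.$$
The derivative of the bracket in $t_i$ is
$$(1-\lambda/\bar s_i)(a+\mu_i)-\tfrac12\mu_i\ \ge\ a+\tfrac12\mu_i-\sqrt{a(a+\mu_i)}\ \ge\ 0.$$
Replacing $t_i$ by $\nu_i$ proves the first inequality.

For a permutation, $t_i=\nu_i$. Majorization gives $\sum_is_i\le\sum_i\bar s_i$. Expanding the squares in (13) and using (14) proves the second inequality. ∎

### B.2 Proof of Theorem 4.1

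Apply Lemma B.1 with $S=S_x$, $S'=S_y$, $a=\kappa_x+\eta$ and $b=\kappa_y+\eta$. By Model 2.2, $a\asymp b\asymp\lambda$. By (1) and (2), with high probability,
$$0\preceq aI+S_x-G_x\preceq2\eta I,\qquad0\preceq bI+S_y-G_y\preceq2\eta I.$$
Writing $\Psi=\Psi_{G_x,G_y}$, it follows that $\Psi\le\Psi^+$.

We next bound the difference on permutations. At most $2r$ of the numbers $s_i$ in (13) exceed $\lambda$, since both factors are scalar on $\ker S\cap\ker V$. Moreover,
$$0\le s_i-\lambda\le\sqrt{(a+K)(b+K)}-\sqrt{ab}=O(1).\tag{15}$$
For a permutation $\Pi$, let $\tilde s_i\le s_i$ be the singular values of $G_x^{1/2}\Pi G_y^{1/2}$. Two applications of Weyl's inequality give $s_i^2-\tilde s_i^2\le K\eta(1+\lambda)$. Hence
$$(s_i-\lambda)^2-(\tilde s_i-\lambda)_+^2\le2\,\frac{s_i-\lambda}{s_i}\,(s_i^2-\tilde s_i^2)=O(\eta),$$
because $(s_i-\lambda)/s_i\le\min(1,K/\lambda)$. Only $2r$ terms can contribute, so $\Psi(\Pi)\ge\Psi^+(\Pi)-O(\eta)$.

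Now
$$\mathcal L(P)=\sum_i(\mu_i-\nu_i)^2+2\mathcal D(P).\tag{16}$$
This function is concave in $P$, so it is minimized at a permutation $\Pi^*$. Optimality of $\hat P$ gives
$$\Psi^+(\hat P)\ge\Psi(\hat P)\ge\Psi^+(\Pi^*)-O(\eta)-2\varepsilon\log n.\tag{17}$$
By Lemma B.1, $\mathcal D(\hat P)\le2\mathcal D(\Pi^*)+O(\eta)+4\varepsilon\log n$. With (16), this gives
$$\mathcal L(\hat P)\le2\mathcal L^*+O(\eta)+8\varepsilon\log n.$$

For the other bound, (15) shows that the right side of (13) equals
$$\langle S,V\rangle+a\operatorname{tr}V+b\operatorname{tr}S-2\lambda\sum_i(s_i-\lambda)=\langle S,V\rangle+O(\lambda).$$
Inserting this in (17) gives $\mathcal L(\hat P)\le\mathcal L^*+O(\lambda+\eta)+4\varepsilon\log n$. ∎

### B.3 Proof of Theorem 4.2

We use the following facts on spiked covariance matrices (Baik and Silverstein, 2006; Paul, 2007; Bloemendal et al., 2016). Take $d$ samples from $N(0,I_n+\ell_nhh^\top)$, where $|h|=1$, $\ell_n\to\ell>0$ and $n/d\to\varrho\in(0,1)$. Let $e_1,e_2,\dots$ be the sample eigenvectors, in decreasing order of eigenvalue. Then, in probability,
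$$\langle e_1,h\rangle^2\to\frac{(1-\varrho/\ell^2)_+}{1+\varrho/\ell},\qquad\max_{k\ge2}\langle e_k,h\rangle^2\to0.$$
The two largest sample eigenvalues have finite limits, and these limits are distinct when $\ell^2>\varrho$.

Given $u$, the columns of $X$ are independent with law $N(0,\sigma^2I+uu^\top/d_x)$. The facts above apply with $\varrho=1/\phi_x$ and $\ell=1/(\sigma^2\phi_x)$. The limiting squared overlap is $\rho_x^2$.

**Part 1.** The posterior density of $u$ given $X$ depends on $u$ only through $|u|$ and $u^\top XX^\top u$. It is therefore invariant under sign changes in the eigenbasis of $G_x$. Hence $\Omega_x=\mathbb E[uu^\top/n\mid X]$ is diagonal in that basis.

Let $e_x$ be a top unit eigenvector of $G_x$. The facts above and uniform integrability of $|u|^2/n$ give
$$\mathbb E\|\Omega_x-\rho_x^2e_xe_x^\top\|\to0.$$
The same holds for $y$. Since $(u,X)$ and $(v,Y)$ are independent,
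$$\mathbb E[m(P)^2\mid X,Y]=\langle\Omega_x,P\Omega_yP^\top\rangle.$$
Using this independence, $\|P\|\le1$ and $\mathbb E\operatorname{tr}\Omega_z=1$, we obtain, uniformly over estimators,
$$\mathbb E\,m(P)^2=\rho_x^2\rho_y^2\,\mathbb E(e_x^\top Pe_y)^2+o(1).\tag{18}$$
This proves Part 1.

**Part 2.** By Part 1, we may assume $\rho_x\rho_y>0$. Let $a+\mu$ and $a$ be the two largest eigenvalues of $G_x$, and let $b+\nu$ and $b$ be those of $G_y$. Then $\lambda=\sqrt{ab}$, and $\mu,\nu$ have positive limits. Put $\bar s=\sqrt{(a+\mu)(b+\nu)}$.

We have $G_x\preceq aI+\mu e_xe_x^\top$ and $G_y\preceq bI+\nu e_ye_y^\top$. Lemma B.1 gives
$$\Psi(\hat P)\le(\bar s-\lambda)^2-\tfrac12\mu\nu\big(1-(e_x^\top\hat Pe_y)^2\big).$$

By rotation invariance, $e_x$ and $e_y$ are uniform on the sphere, up to sign. The empirical laws of their coordinates, scaled by $\sqrt n$, both converge to $N(0,1)$ in $\mathcal W_2$. The permutation $\Pi$ that matches these coordinates in increasing order thus satisfies $e_x^\top\Pi e_y\to1$. Consequently,
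$$\Psi(\hat P)\ge\Psi(\Pi)\ge(\bar s\,e_x^\top\Pi e_y-\lambda)_+^2=(\bar s-\lambda)^2-o_{\mathbb P}(1).$$
It follows that $(e_x^\top\hat Pe_y)^2\to1$ in probability, and (18) proves Part 2.

**Part 3.** Condition (H) holds for large $n$, and $\tau_n\asymp\sqrt{n/\log n}\to\infty$. Theorem 3.1 gives $m(\hat P)\to0$ in probability. The bound $m(\hat P)^2\le|u|^2|v|^2/n^2$ gives uniform integrability. ∎

## C Appendix for Section 5

### C.1 Proof of Corollary 5.1

**Part 1.** Put $\ell=n/(d\sigma^2)$. Comparing the law of $X$ given $u$ with pure noise bounds the mutual information:
$$I(u;X)\le\tfrac d2\big(\ell-\log(1+\ell)\big)\le\frac{n^2}{4n_0}.$$
The same bound holds for $I(v;Y)$.

For fixed $P$ and $v$, the variable $m(P)$ is sub-Gaussian with variance proxy $|Pv|^2/n^2\le1/n$. Thus $\mathbb Ee^{nm(P)^2/4}\le\sqrt2$ for every fixed $P$. For an estimator $P$, the Donsker–Varadhan inequality now gives
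$$\tfrac n4\,\mathbb E\,m(P)^2\le I(u;X)+I(v;Y)+\log\sqrt2,$$
which implies the claim.

**Part 2.** Here $\|\Sigma_z\|=\sigma^2\to0$ and $\|\Sigma_z\|_F^2=n_0=o(n)$. Since $|A|,|B|\to1$, we have $\mathcal L(P)=2-2m(P)^2+o_{\mathbb P}(1)$ uniformly in $P$. Also $\mathcal L^*\to0$. Theorem 4.1 gives $|m(\hat P)|\to1$.

**Part 3.** A coupling of two uniform signs is determined by its correlation $m$. The objective of Problem 2.3 is
$$\tfrac12m^2-\tfrac\tau2\big[(1+m)\log(1+m)+(1-m)\log(1-m)\big].$$
Its derivative is $m-\tau\operatorname{artanh}m$. The ratio $\operatorname{artanh}(m)/m$ increases strictly from $1$ to $\infty$ on $(0,1)$. The maximizers are therefore $\pm m_\tau$, with $m_\tau<1$, and $m_\tau=0$ exactly when $\tau\ge1$. For $\tau=\infty$, the limiting coupling is independent by definition. Theorem 3.1 completes the proof. ∎
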